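# Which Few Bins? The Price of an Unknown Partition in Histogram Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given samples from a distribution over $n$ elements and a list of at most $2^h$ partitions into at most $k$ bins, we wish to test whether the distribution is a histogram on one of the listed partitions. For $1\le h\le k$, $3\le k\le n/120$ and $\varepsilon$ below an absolute constant, we show that the worst-case sample complexity is
$$\frac{\sqrt{nh}}{\varepsilon}+\frac{\sqrt{n+kh}}{\varepsilon^2}+\frac{k^{1/3}(n+kh)^{1/3}}{\varepsilon^{4/3}}$$
up to factors polylogarithmic in $n$. The lower bound holds for partitions into intervals, and the upper bound for arbitrary ones. Earlier work settled the two extremes, where the intervals are given or are entirely unknown.

The same formula governs histograms on an unknown grid in any fixed dimension. Unlike their one-dimensional counterparts, these can sometimes be tested with polynomially fewer samples than bins. Our tester is not computationally efficient, and we prove that under the planted clique conjecture this is unavoidable for some two-dimensional grids.

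## 1 Introduction

### 1.1 Motivation and background

Before summarizing a dataset by a histogram, one would like to check from a small sample that the summary will be faithful. Canonne [Can16] studied this question for the class $\mathcal H_k$ of distributions over $[n]$ that are constant on each of at most $k$ intervals. He proved that $\Omega(\sqrt n/\varepsilon^2+k/(\varepsilon\log k))$ samples are needed, so a tester must pay almost one sample per bin. He also stressed that his tester is not told where the bins are. When it is told, the problem is easier [DK16].

This leaves unclear what the tester is paying for. Is it the $k$ unknown heights, or the unknown partition? For $\mathcal H_k$ the two cannot be separated, since each takes about $k$ numbers to describe. In other settings they differ greatly. A system may choose its bins from a restricted set of layouts. A table with two attributes, each cut into $t$ ranges, has $t^2$ bins but fewer than $2t$ cut points.

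We therefore treat the uncertainty about the partition as a separate parameter. For a family $\mathcal F$ of partitions of the domain, let $\mathcal H(\mathcal F)$ be the class of distributions that are constant on the bins of some member of $\mathcal F$. We ask: *how many samples does it take to test $\mathcal H(\mathcal F)$, when there are $k$ bins and $h$ bits of the partition are unknown?*

### 1.2 Our results

Define
$$\Psi(n,k,h,\varepsilon)=\frac{\sqrt{nh}}{\varepsilon}+\frac{\sqrt{n+kh}}{\varepsilon^2}+\frac{k^{1/3}(n+kh)^{1/3}}{\varepsilon^{4/3}}.$$

**Theorem 1.1 (Upper Bound).** *Let $1\le h\le k$, and let $\mathcal F$ be any family of at most $2^h$ partitions of an $n$-element set into at most $k$ bins. Then $\mathcal H(\mathcal F)$ has a (not necessarily efficient) tester using $O(\Psi\log^4n)$ samples.*

**Theorem 1.2 (Lower Bound).** *Let $3\le k\le n/120$, $1\le h\le k$ and $\varepsilon\le10^{-4}$. There is a family $\mathcal F$ of at most $2^h$ partitions of $[n]$ into at most $k$ intervals for which testing $\mathcal H(\mathcal F)$ requires $\Omega(\Psi/\log^4n)$ samples. This holds even if the tester need only reject distributions that are $\varepsilon$-far from all of $\mathcal H_k$.*

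Grids are natural families that attain this bound. Let $\mathcal G_t$ be the class of distributions over $[w]^d$ that are constant on the boxes of some grid with at most $t$ intervals per axis. Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in the domain size.

**Theorem 1.3 (Grids).** *Fix $d\ge1$. For $3\le t\le w/120$ and $\varepsilon\le10^{-4}$, the sample complexity of testing $\mathcal G_t$ is $\tilde\Theta(\Psi(w^d,t^d,t,\varepsilon))$. For $d=2$ and constant $\varepsilon$, this is $\tilde\Theta(w\sqrt t+t^{5/3})$.*

For instance, when $d=2$, $t=\lfloor w/120\rfloor$ and $\varepsilon$ is constant, a grid histogram with $k=t^2$ bins is testable with $\tilde\Theta(k^{5/6})$ samples. Hence the $\Omega(k/\log k)$ bound of [Can16] does not extend to grids. Moreover, a tester that first learns the histogram, at a cost of $\Omega(k)$ samples, cannot be optimal for them.

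**Theorem 1.4 (Computational Lower Bound).** *Let $d=2$, $n=w^2$, $t=\lceil w^{2/3}\rceil$ and $\varepsilon=w^{-0.46}$. Then $\mathcal G_t$ is testable with $\tilde O(n^{0.96})$ samples. Under the planted clique conjecture, no $\mathrm{poly}(n)$-time algorithm tests it with $n/100$ samples for all large $w$.*

**Comparison with previous work.** For a known partition, Diakonikolas and Kane [DK16] obtain the tight bound $\Theta(\sqrt n/\varepsilon^2+(nk)^{1/3}/\varepsilon^{4/3})$. For $\mathcal H_k$, Canonne, Diakonikolas, Kane and Liu [CDKL22] obtain $\sqrt{nk}/\varepsilon+(k+\sqrt n)/\varepsilon^2$ up to logarithms. Both testers are efficient. Apart from logarithms, which we do not try to optimize, these bounds are the cases $h=1$ and $h=k$ of our formula.

To our knowledge, the intermediate range and the terms $\sqrt{kh}/\varepsilon^2$ and $(k^2h)^{1/3}/\varepsilon^{4/3}$ are new, as are Theorem 1.3 for $d\ge2$ and Theorem 1.4. Work on multidimensional histograms such as [DKP19] tests identity under the promise that the input is a histogram, whereas we test such a promise.

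An upper bound in which $n$ and $k$ decouple, $\tilde O(\sqrt n/\varepsilon^2+k/\varepsilon^3)$, was claimed in [Can16] and refuted in [CDKL22]. Our results say how much must be known about the partition to recover it. For small constant $\varepsilon$ and $h\le k\le\sqrt n$, the worst-case complexity is $\tilde\Theta(\sqrt{nh})$. In this range, decoupling holds for all families only if polylogarithmically many bits are unknown.

### 1.3 Techniques

**Upper bound.** Testing each candidate with confidence $1-2^{-h}$ is too expensive, since even uniformity then costs $\sqrt{nh}/\varepsilon^2$ samples [DGPP18]. We use a weighted $\chi^2$-type residual, in the spirit of [ADK15, DK16]. Its noise splits into an $n$-dimensional part shared by all candidates and a $k$-dimensional part. Only the latter needs a union bound.

For this to work, all candidates must use the same weights. Yet the weights must suit the true partition, and we may have too few samples to learn either the partition or the heights. We use the minimax theorem to place a prior on the null hypothesis. We then show that, at a random time, the posterior prediction of *collisions* hardly depends on the partition. These predictions give the weights. Applying the chain rule at a random time is an idea from [YB99, Mon08].

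**Lower bound.** We divide the bins into $h$ groups and give each group a hidden roughness parameter. In yes-instances it is usually $0$. In no-instances it is usually $1$, which gives the perturbation of Paninski [Pan08]. The two laws of the parameter share many moments, as in [VV10, WY19]. The main step is to show that the law of the samples from an entire group is a bounded analytic function of the parameter, even when masked by the random heavy bins of [DK16]. The term $\sqrt{nh}/\varepsilon$ uses a version of the construction of [CDKL22].

Theorem 1.4 combines the recentered Kronecker product of Bresler and Jiang [BJ23] with a step that turns means into variances.

### 1.4 Organization

Section 2 fixes notation. Section 3 proves the upper bounds, Section 4 the information-theoretic lower bounds, and Section 5 the computational one.

## 2 Notations and Preliminaries

We assume $n\ge2$ and that $h$ is an integer, and write $\log$ for the binary logarithm. Distances are in total variation, $\mathrm{d_{TV}}=\frac12\|\cdot\|_1$. A *tester* for a class is a randomized decision rule that accepts its members, and rejects distributions at distance at least $\varepsilon$ from it, each with probability at least $2/3$. A vector is *flat* on a partition if it is constant on each bin. We write $f(B)=\sum_{x\in B}f_x$, and $\Pi_0$ for the partition into singletons.

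**Poissonization.** A *batch* consists of $\mathrm{Poi}(m)$ samples from $D$. Its counts are independent Poisson variables with *intensities* $\lambda_x=mD(x)$. Conversely, independent Poisson counts with any intensities $\lambda$ are, given their total, the counts of independent samples from $\lambda/\|\lambda\|_1$. For complex $z$, we let $\mathrm{Poi}(z)$ denote the sequence $(e^{-z}z^j/j!)_{j\ge0}$.

**Planted clique.** The conjecture states that, for every $\gamma>0$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(v,1/2)$ from the same graph with a clique of a given size at most $v^{1/2-\gamma}$ planted at random. We use it only in Section 5.

## 3 Upper bound: a tester for any family of partitions

We prove the following more general statement.

**Theorem 3.1.** *Let $h\ge1$, and let $\mathcal F$ consist of at most $2^h$ partitions into at most $k$ bins. Then $\mathcal H(\mathcal F)$ is testable with $O((\Psi+h/\varepsilon^2)\log^4n)$ samples.*

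Theorem 1.1 follows because $h/\varepsilon^2\le\Psi$ when $h\le k$. There are at most $w^{dt}$ grids, so taking $h=\lceil t\log n\rceil$ gives the upper bounds in Theorems 1.3 and 1.4.

### 3.1 Tools from previous work

Besides standard Poisson tail bounds, we use two concentration facts.

**Fact 3.2** ([Mau03]). *If $Y$ is a sum of independent nonnegative variables $Y_i$, then $\Pr[Y\le\mathbb EY/2]\le\exp\big(-(\mathbb EY)^2/(8\sum_i\mathbb EY_i^2)\big)$.*

**Fact 3.3** (see [BLM13]). *Call $U$ $\sigma$-subgaussian if $\mathbb Ee^{yU}\le e^{y^2\sigma^2/2}$ for all real $y$. A centered variable with range of length at most $\sigma$ is $\sigma$-subgaussian. Every $\sigma$-subgaussian $U$ satisfies $\mathbb Ee^{U^2/(4\sigma^2)}\le\sqrt2$.*

We also use the minimax theorem in the following form.

**Fact 3.4.** *Suppose that for every finitely supported prior $\pi$ on a class, some $q$-sample rule rejects each $\varepsilon$-far distribution with probability at least $2/3$, and accepts $D\sim\pi$ with average probability at least $2/3$. Then the class has a $q$-sample tester.*

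Indeed, the rules meeting the rejection requirement form a compact convex subset of $[0,1]^{n^q}$. The minimax theorem yields one that accepts each member of any given finite subset of the class with probability at least $2/3$. Compactness then yields one that does so for the whole class.

### 3.2 Proof of Theorem 3.1

Fix a prior $\pi$. To each $D$ in its support, assign a partition $\Pi^*\in\mathcal F$ on which $D$ is flat. Set
$$L=\lceil8\ln(100n)\rceil,\qquad m=CL^3(\Psi+h/\varepsilon^2),$$
$$\rho=1+\frac km,\qquad b=L\Big(1+\frac nm\Big),\qquad\theta=\frac{m\varepsilon^2}{1600}.$$
For any desired constant $C'$, a large enough constant $C$ ensures
$$\theta\ge C'hL^2b,\qquad\theta^2\ge C'L^2\rho\,(n+kh).\tag{1}$$

**A weighting lemma.** A *probe* picks a uniformly random element $x$. It reports $x$, and whether $x$ occurs in both of two batches not previously inspected at $x$. Given $D$, probes are independent, and the reported bit has mean $\varphi(\lambda_x)$, where $\varphi(z)=(1-e^{-z})^2$.

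Draw a separate batch $S$, choose $T$ uniformly in $\{0,\dots,n-1\}$, and make $T$ probes. Let $\mathcal O$ denote all these observations. With expectations taken under the prior, define
$$p_x^*=\mathbb E[\varphi(\lambda_x)\mid\mathcal O,\Pi^*],\qquad s_x=\mathbb E\big[\sqrt{p^*_x}\mid\mathcal O\big],\qquad v_x=\frac mn+S_x+\frac{s_x}{\sqrt\rho}.$$
If $\mathcal O$ has probability zero under the prior, set $s_x=0$. The weights $v_x$ are functions of $\mathcal O$ alone.

For a partition $\Pi$, a bin $B\in\Pi$ and $x\in B$, let
$$\omega_x=\frac{1/v_x}{\sum_{y\in B}1/v_y},\qquad a_B=\sum_{x\in B}\omega_x\frac{\lambda_x}{v_x},\qquad V(\Pi)=\sum_{B\in\Pi}a_B^2.$$
Let $G$ be the event that $S_x\ge\lambda_x/2$ whenever $\lambda_x>L$. For every $D$ it has probability at least $1-ne^{-L/8}\ge0.99$. On $G$ we have $\lambda_x/v_x\le b$ for all $x$.

**Lemma 3.5.** *If $D\sim\pi$, then $\mathbb E\sum_xv_x\le4m$, and*
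$$\mathbb E[\mathbf 1_GV(\Pi^*)]\le12L^2\rho k+8hb^2,\qquad\mathbb E[\mathbf 1_GV(\Pi_0)]\le12L^2\rho n+8hb^2.$$

*Proof.* We have $\varphi(z)\le z^2$, and $\lambda$ is flat on $\Pi^*$. So for $B\in\Pi^*$,
$$\sum_{x\in B}\sqrt{p_x^*}\le\mathbb E[\lambda(B)^2\mid\mathcal O,\Pi^*]^{1/2}\le S(B)+\mathbb E[(\lambda(B)-S(B))^2\mid\mathcal O,\Pi^*]^{1/2}.$$
Since $\mathbb E\sum_B(\lambda(B)-S(B))^2=m$, Cauchy–Schwarz gives $\mathbb E\sum_xs_x\le m+\sqrt{km}\le m\sqrt{2\rho}$. This proves the first claim.

Next, let $p_x=\mathbb E[\varphi(\lambda_x)\mid\mathcal O]$, and let $O_1,\dots,O_n$ be successive probes. Both $T$ and the probed element are uniform over $n$ values. The chain rule for mutual information therefore gives
$$\sum_x\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p_x^*)\,\|\,\mathrm{Ber}(p_x)\big)=\sum_{i=1}^{n}I(\Pi^*;O_i\mid S,O_1,\dots,O_{i-1})\le h.$$
Each divergence is at least $(\sqrt{p_x^*}-\sqrt{p_x})^2$, and conditional expectation minimizes mean squared error. Hence
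$$\sum_x\mathbb E\big(\sqrt{p_x^*}-s_x\big)^2\le h.\tag{2}$$

For $0\le z\le L$ we have $z^2\le4L^2\varphi(z)$. Thus on $G$, every $x$ satisfies $\lambda_x^2/v_x^2\le4+4L^2\varphi(\lambda_x)/v_x^2$. Take $\Pi\in\{\Pi^*,\Pi_0\}$. Applying Jensen's inequality in each bin, and conditioning on $(\mathcal O,\Pi^*)$, which determines $\omega$ and $v$, we get
$$\mathbb E[\mathbf 1_GV(\Pi)]\le\mathbb E\sum_x\omega_x\Big(4+4L^2\frac{p_x^*}{v_x^2}\Big).$$
Finally, $p_x^*/v_x^2\le2\rho+2(n/m)^2(\sqrt{p_x^*}-s_x)^2$. The remaining claims follow from (2), since $\omega_x\le1$ and $\sum_x\omega_x=|\Pi|$. □

**The algorithm.** Use the inner product $\langle f,g\rangle=\sum_xf_xg_x/v_x$, with norm $\|\cdot\|$. Let $P_\Pi$ be the orthogonal projection onto the vectors flat on $\Pi$. Then
$$\langle f,P_\Pi g\rangle=\sum_{B\in\Pi}U_B(f)U_B(g),\qquad\text{where }U_B(f)=\sum_{x\in B}\sqrt{\omega_x}\,\frac{f_x}{\sqrt{v_x}}.\tag{3}$$
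If $f$ has independent centered coordinates with variances at most $\lambda_x$, then $\mathbb E\,U_B(f)^2\le a_B$.

For two fresh batches $X,X'$, define
$$Z(\Pi)=\langle X,(I-P_\Pi)X'\rangle,\qquad\hat V(\Pi)=\sum_{B\in\Pi}\Big(\sum_{x\in B}\frac{\omega_xX_x}{v_x}\Big)\Big(\sum_{x\in B}\frac{\omega_xX'_x}{v_x}\Big).$$

> **Algorithm 1** (with $c=10^{-4}$)
>
> 1. **Weighting.** Compute $v$. If $\sum_xv_x>400m$, **reject**.
> 2. **Checking.** Draw $X,X'$. If $\hat V(\Pi_0)>c\theta^2$, **reject**.
> 3. **Filtering.** Discard every $\Pi\in\mathcal F$ with $h\hat V(\Pi)>c\theta^2$.
> 4. **Testing.** **Accept** if some remaining $\Pi$ has $Z(\Pi)\le\theta/2$. Otherwise **reject**.

Except with probability $n/L!\le0.01$, no element is probed more than $L$ times, and then $2L+3$ batches suffice. We reject if more than $100(2L+3)m$ samples are required. This costs at most $0.02$ in acceptance probability and gives the stated sample complexity.

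**Completeness.** Let $D\sim\pi$. By Lemma 3.5 and (1),
$$\mathbb E\big[\mathbf 1_G\big(V(\Pi_0)+hV(\Pi^*)\big)\big]\le28\theta^2/C'.$$
Put $\xi=X-\lambda$ and $\xi'=X'-\lambda$. Since $\lambda$ is flat on $\Pi^*$, we have $Z(\Pi^*)=\langle\xi,\xi'\rangle-\langle\xi,P_{\Pi^*}\xi'\rangle$. Given $D$ and $\mathcal O$, equation (3) shows that $\mathbb EZ(\Pi^*)^2\le2V(\Pi_0)+2V(\Pi^*)$, and also $\mathbb E\hat V=V$. For $C'$ large, Markov's inequality shows that the algorithm accepts through $\Pi^*$ with probability at least $0.9$.

**Soundness.** Let $D$ be $\varepsilon$-far from $\mathcal H(\mathcal F)$. Fix $\mathcal O$ such that $G$ holds and $\sum_xv_x\le400m$.

*Noisy candidates are discarded.* Each of the two factors for $B$ in $\hat V(\Pi)$ has mean $a_B\le b$ and second moment at most $a_B^2+a_Bn/m\le2ba_B$. By Fact 3.2,
$$\Pr[\hat V(\Pi)\le V(\Pi)/2]\le e^{-V(\Pi)/(32b^2)}.$$
By (1), this is at most $e^{-10h}$ whenever $hV(\Pi)>2c\theta^2$. Thus, except with probability $0.01$, Step 3 keeps only *quiet* candidates, meaning those with $hV(\Pi)\le2c\theta^2$. Likewise, if $V(\Pi_0)>2c\theta^2$ then Step 2 rejects with probability at least $0.99$. We may therefore assume $V(\Pi_0)\le2c\theta^2$.

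*Clipping.* For the analysis, clip $X_x$ and $X'_x$ to the interval $\lambda_x\pm(\sqrt{L\lambda_x}+L)$. Each count changes with probability at most $2e^{-L/2}$, so with probability at least $0.99$ none does. Write the clipped vectors as $\tilde\lambda+\xi$ and $\tilde\lambda+\xi'$, with $\xi,\xi'$ centered. Then:

- $\operatorname{Var}\xi_x\le\lambda_x$, because clipping is a contraction;
- $\xi_x/\sqrt{v_x}$ is $\sigma$-subgaussian, for $\sigma=4\sqrt{Lb}$;
- $\|\tilde\lambda-\lambda\|_1\le\sqrt{2nme^{-L/2}}\le\varepsilon m/2$, by Cauchy–Schwarz.

*The signal.* Fix a quiet $\Pi\in\mathcal F$. Averaging $\lambda$ over each bin of $\Pi$ moves it by at least $2\varepsilon m$ in $\ell_1$. It also moves it by at most twice its distance to any flat vector. So $\lambda$ is at $\ell_1$ distance at least $\varepsilon m$ from every flat vector, and $g=(I-P_\Pi)\tilde\lambda$ satisfies
$$\|g\|^2\ge\frac{\|g\|_1^2}{\sum_xv_x}\ge\frac{(\varepsilon m/2)^2}{400m}=\theta.$$
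For the clipped counts,
$$Z(\Pi)=\|g\|^2+\langle g,\xi+\xi'\rangle+\langle\xi,\xi'\rangle-\langle\xi,P_\Pi\xi'\rangle.\tag{4}$$

*The noise.* The second term of (4) is $\sqrt2\sigma\|g\|$-subgaussian. It exceeds $-\|g\|^2/6$ except with probability $e^{-\theta/(144\sigma^2)}\le e^{-10h}$.

The third term does not depend on $\Pi$, and has variance at most $V(\Pi_0)$. It exceeds $-\theta/6$ except with probability $72c<0.01$.

By (3), $\langle\xi,P_\Pi\xi'\rangle$ is the sum of the independent centered variables $R_B=U_B(\xi)U_B(\xi')$, and $\mathbb ER_B^2\le a_B^2$. Both factors are $\sigma$-subgaussian, so Fact 3.3 gives $\mathbb Ee^{|R_B|/(2\sigma^2)}\le2$. Let $y=120h/\theta$, which is at most $1/(4L\sigma^2)$ by (1). Considering $|z|\le1$ and $|z|>1$ separately shows that $e^z\le1+z+z^2+e^{2L|z|-L}$ for all real $z$. Therefore
$$\mathbb Ee^{yR_B}\le1+y^2a_B^2+2e^{-L},$$
and
$$\Pr\Big[\sum_BR_B\ge\theta/6\Big]\le\exp\big(-20h+y^2V(\Pi)+1\big)\le e^{-10h},$$
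where we used $y^2V(\Pi)\le3h$.

A union bound over the at most $2^h$ quiet candidates shows that all of them have $Z(\Pi)>\theta/2$. The failure probabilities above add up to less than $0.1$. Fact 3.4 completes the proof. □

## 4 An information-theoretic lower bound

We first construct intensities on $N$ abstract *cells*, where $N$ is even and $300\le N\le n$. The cells are matched in $N/2$ pairs. In this section, $\lambda=m/N$ is a scalar, $a=4800\varepsilon\le1/2$, and $c>0$ is a small absolute constant.

An intensity vector is *rough* if its total is at most $300m$ and at least $N/8$ of its pairs have entries differing by at least $2a\lambda$. A *hard instance* consists of two random intensity vectors, called yes and no, such that:

- all their entries are at least $\lambda/2$;
- the no vector is rough with probability at least $0.95$;
- the two resulting laws of the Poisson counts are at distance at most $0.1$.

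**Proposition 4.1.** *Split the cells into $J$ groups of $M$ blocks of $s$ cells, with each pair inside a block, and let $K=JM$. For*
$$m=\frac c{\log^4n}\max\Big(\frac{\sqrt{JN}}{\varepsilon^2},\frac{(JNK)^{1/3}}{\varepsilon^{4/3}}\Big),$$
*there is a hard instance whose yes vector, with probability at least $0.99$, is constant on every block outside at most $J/300$ groups.*

**Proposition 4.2.** *For $1\le h\le N$ and $m=c\sqrt{Nh}/(\varepsilon\log^4n)$, there is a hard instance whose yes vector, with probability at least $0.99$, equals $\lambda$ outside at most $h/(4\log n)$ cells.*

Both proofs use moment matching. Set $\eta=1/30000$, $\ell=\lceil\log(100n)\rceil$ and $R=1+8\ell^2/\eta=\Theta(\log^2n)$.

**Lemma 4.3.** *Let $0<\delta<1$. There are pairs of probability measures with equal first $\ell$ moments, as follows.*

*(a) $\mu_0,\mu_1$ on $\{0\}\cup[1,R]$, with $\mu_0(\{0\})\ge1-\eta$ and $\mu_1(\{1\})\ge1-\eta$.*

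*(b) $\nu_0,\nu_1$, each with mass at most $3\delta^2$ on $[1,R]$. The rest of $\nu_0$ is at $0$, and the rest of $\nu_1$ is split equally between $\pm\delta$.*

*Proof.* Let $T_\ell$ be the Chebyshev polynomial. The polynomial $T_\ell\big(\frac{R+1-2z}{R-1}\big)$ takes the values $(-1)^i$ at points $1=y_0<\dots<y_\ell=R$. Let $e_0,\dots,e_\ell$ be the Lagrange basis at these points. For complex $|z|\le1$ we have $|e_i(z)|\le|e_i(-1)|=(-1)^ie_i(-1)$. Hence
$$\sum_i|e_i(z)|\le T_\ell\Big(1+\frac{\eta}{2\ell^2}\Big)\le\cosh\sqrt\eta\le1+\eta.$$

For (a), let $\tau=\tau^+-\tau^-$ be the signed measure with mass $e_i(0)$ at $y_i$. It agrees with the unit mass at $0$ on polynomials of degree at most $\ell$. Let $\mu_0$ be proportional to that unit mass plus $\tau^-$, and $\mu_1$ proportional to $\tau^+$. The common normalizer is at most $1+\eta$, and $e_0(0)=\prod_{j\ge1}y_j/(y_j-1)\ge1$.

For (b), consider the vector with entries $\frac12(e_i(z)+e_i(-z))-e_i(0)$. It has $\ell_1$ norm at most $3$ on the unit disk and a double zero at $0$. By the Schwarz lemma, its norm at $z=\delta$ is at most $3\delta^2$. Let $\tau$ now have these masses at the $y_i$. Add $\tau^+$ to the unit mass at $0$, add $\tau^-$ to the uniform measure on $\{\pm\delta\}$, and normalize. □

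**Lemma 4.4.** *Let $F$ be an entire $\ell_1$-valued function with $\|F(z)\|_1\le10$ for $|z|\le2R$. If probability measures $\mu,\mu'$ on $[-R,R]$ have equal first $\ell$ moments, then $\frac12\|\int F\,d\mu-\int F\,d\mu'\|_1\le0.1/n$.*

*Proof.* By Cauchy's estimate, the $j$th Taylor coefficient of $F$ has norm at most $10(2R)^{-j}$. The terms with $j\le\ell$ cancel. The others contribute at most $10\sum_{j>\ell}2^{-j}\le0.1/n$. □

### 4.1 Proof of Proposition 4.1

**Construction.** If $s\lambda\le10^{-3}$, put $p=s\lambda$ and $\kappa=1/s$. Otherwise put $p=0$ and $\kappa=\lambda$.

Each group independently draws a parameter $u$, from $\mu_0$ in the yes case and from $\mu_1$ in the no case. Each block is independently *heavy* with probability $p$, in which case all its cells have intensity $1/s$. In the other blocks, each cell independently has intensity $\lambda(1+au)$ with probability $1/(1+u)$, and $\lambda(1-a)$ otherwise.

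When $u=0$, the vector is constant on each block of the group. The claim about the yes vector thus follows from Markov's inequality.

In the no case, the expected total is at most $2m$. With probability at least $0.99$, at least three quarters of the blocks are not heavy and have $u=1$. Each pair in these blocks differs by $2a\lambda$ independently with probability $1/2$. By Hoeffding's inequality, at least $N/8$ pairs do, except with probability $e^{-N/64}<0.01$. So the no vector is rough with probability at least $0.95$.

**Indistinguishability.** The count of a cell outside the heavy blocks, and the counts of a whole block, have respective laws
$$A_u=\frac{\mathrm{Poi}(\lambda+a\lambda u)+u\,\mathrm{Poi}(\lambda-a\lambda)}{1+u},\qquad Q_u=(1-p)A_u^{\otimes s}+p\,\mathrm{Poi}(1/s)^{\otimes s}.$$
The singularity at $u=-1$ is removable, so both are entire in $u$. Their entries sum to $1$. Let $r=2R$ and $\Gamma=(ar)^4s\lambda^2\min(1,s\lambda)$. By the choice of $m$,
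$$M\Gamma=(ar)^4\,\frac{m^2}{JN}\min\Big(1,\frac mK\Big)=O(c^2).$$
We claim that for all complex $|u|\le r$,
$$\sum_{\mathbf j}\frac{|Q_u(\mathbf j)-Q_0(\mathbf j)|^2}{Q_0(\mathbf j)}=O(\Gamma).\tag{5}$$
Given (5), Cauchy–Schwarz yields $\|Q_u^{\otimes M}\|_1\le(1+O(\Gamma))^{M/2}\le10$. Applying Lemma 4.4 to each of the $J\le n$ independent groups then proves the proposition.

To prove (5), use the inner product $\langle f,g\rangle=\sum_jf(j)\overline{g(j)}/\mathrm{Poi}(\kappa)(j)$ and its tensor powers. Summing the exponential series gives
$$\langle\mathrm{Poi}(z),\mathrm{Poi}(z')\rangle=\exp\big((z-\kappa)(\overline{z'}-\kappa)/\kappa\big).\tag{6}$$
Let $\delta=a\lambda r/\sqrt\kappa$. If $p>0$ then $s\delta^4=p\Gamma$, and otherwise $s\delta^4\le10^3\Gamma$. In both cases $s\delta^4$ is small, and in particular $\delta\le1/2$.

Expand $\mathrm{Poi}(\lambda+z)=\sum_jz^jE_j$. Since $|\lambda-\kappa|\le\sqrt\kappa$, equation (6) and Cauchy's estimate on $|z|=\sqrt\kappa$ give $\|E_j\|\le e^2\kappa^{-j/2}$. Moreover,
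$$A_u-A_0=\sum_{j\ge2}(a\lambda)^jq_j(u)E_j,\qquad q_j(u)=\frac{u^j+(-1)^ju}{1+u}=u^{j-1}-u^{j-2}+\dots\pm u.$$
As $|q_j(u)|\le r^j$, we obtain $\|A_u-A_0\|\le15\delta^2$.

Write $A_u=(1+\alpha)A_0+A^\perp$, with $A^\perp$ orthogonal to $A_0$. By (6), $1\le\|A_0\|^{2s}\le e$, so $\beta=\|A^\perp\|/\|A_0\|\le15\delta^2$. Also by (6),
$$\alpha=\sum_{j\ge2}\frac{(a\lambda)^jq_j(u)}{j!}\Big(\frac{\lambda-\kappa}\kappa\Big)^j.$$
This vanishes if $p=0$. If $p>0$, then $|\alpha|\le(a\lambda r)^2=\delta^2/s$. By orthogonality,
$$\|A_u^{\otimes s}-A_0^{\otimes s}\|^2=\|A_0\|^{2s}\Big(|(1+\alpha)^s-1|^2+(|1+\alpha|^2+\beta^2)^s-|1+\alpha|^{2s}\Big)=O(s\delta^4).$$
Finally, $Q_0=\mathrm{Poi}(\kappa)^{\otimes s}$ if $p=0$, and $Q_0\ge p\,\mathrm{Poi}(\kappa)^{\otimes s}$ if $p>0$. In either case (5) follows. □

### 4.2 Proof of Proposition 4.2

Let $\delta=\sqrt{h/N}/R$. Independently for each cell, draw $y$ from $\nu_0$ in the yes case or $\nu_1$ in the no case, and give the cell intensity $\lambda(1+ay/\delta)$.

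In the yes case, the expected number of cells with $y\ne0$ is at most $3h/R^2$, and Markov's inequality gives the claim.

In the no case, the expected total is at most $m(1+3a\delta R)\le3m$. Each pair differs by $2a\lambda$ independently with probability at least $(1-3\delta^2)^2/2\ge3/8$. Roughness follows as before.

For $|y|\le2R$ we have $|a\lambda y/\delta|\le2amR^2/\sqrt{Nh}\le1$. Also $\|\mathrm{Poi}(\lambda+z)\|_1\le e^{2|z|}$ for every complex $z$. Lemma 4.4 therefore applies to each of the $N\le n$ cells. □

### 4.3 Proofs of Theorems 1.2 and 1.3

We treat the two lower bounds together. For Theorem 1.2, put $d=1$, $w=n$ and $t=k$. For Theorem 1.3, put $n=w^d$, $k=t^d$ and $h=t$. Constants may depend on $d$.

**From hard instances to testing.** Realize the cells as an array of congruent boxes in a corner of $[w]^d$, with an even number of layers, at least $16t$, along the first axis. Pair each cell of layer $2i-1$ with its neighbor in layer $2i$. Spread each intensity uniformly over its box, and give uncovered points intensity zero. Counts of points can then be simulated from counts of cells.

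A member of $\mathcal G_t$ has fewer than $t$ cuts on the first axis, and these split at most one eighth of the double layers. In every other double layer, it gives equal mass to the two cells of each pair. A rough vector has at least $N/8-N/16$ differing pairs in those layers. After normalization, its distance from $\mathcal G_t$ is therefore at least
$$\frac12\cdot\frac{(N/16)\cdot2a\lambda}{300m}=\varepsilon.$$

Suppose the normalized yes vector belongs to the class under test with probability at least $0.99$, and that a tester uses $1\le q\le m/100$ samples. The total intensity is at least $m/2$, so the Poisson counts supply $q$ samples with probability at least $0.99$. The tester then accepts with probability at least $2/3-0.02$ in the yes case, and at most $1/3+0.06$ in the no case. This contradicts hardness, so $\Omega(m)$ samples are needed.

**The layouts.** We apply this argument three times.

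1. *Known bins.* Use Proposition 4.1 with $J=1$. The cells are points, and the blocks are $(t-1)^d$ cubes of side $2\lfloor w/(2t-2)\rfloor$. With probability at least $0.99$, the yes vector is flat on one fixed grid with at most $t$ intervals per axis. As $N=\Theta(n)$ and $K=\Theta(k)$, we obtain the terms $\sqrt n/\varepsilon^2$ and $(nk)^{1/3}/\varepsilon^{4/3}$.

2. *Hidden groups.* Use Proposition 4.1 with blocks of $s=300$ cells, consecutive along the first axis.

   For Theorem 1.2, take $J=\min(h,\lfloor k/3\rfloor)$ and $M=\lfloor k/(3J)\rfloor$, so that $50k\le N\le100k$. For each set of at most $J/300$ groups, form the partition consisting of the cells of these groups, the remaining blocks, and the uncovered interval. These are at most $2^h$ partitions, each with at most $2K+1\le k$ intervals.

   For Theorem 1.3, take $J=\lfloor t/3\rfloor$ and an array of shape $300J\times(t-1)\times\dots\times(t-1)$. A group is a slab of $300$ layers. With probability at least $0.99$, the yes vector needs at most $2J+1\le t$ intervals on the first axis and $t$ on the others.

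   In both cases $N,K=\Theta(k)$ and $J=\Theta(h)$. We obtain the terms $\sqrt{kh}/\varepsilon^2$ and $(k^2h)^{1/3}/\varepsilon^{4/3}$.

3. *Hidden points.* Use Proposition 4.2. The cells are the points with first coordinate at most $2\lfloor w/2\rfloor$. Isolating up to $j=\lfloor h/(4\log n)\rfloor$ points takes at most $2j+2\le t$ intervals per axis, and there are at most $(n+1)^j\le2^h$ choices of these points. We obtain the term $\sqrt{nh}/\varepsilon$.

Each of the five terms is obtained up to a factor $O(\log^4n)$, and the largest is $\Omega(\Psi)$. □

## 5 A computational lower bound

We now prove the second part of Theorem 1.4.

**Outline.** We turn a graph into a table of Poisson counts with random intensities. If the graph has a planted clique, the intensities fluctuate only inside a small submatrix, which a grid can isolate. Otherwise they fluctuate slightly everywhere. Step 1 below is the usual Gaussianization [MW15, BBH18]. Step 2 uses the linear-map technique of [BB20] with the recentering of [BJ23]. The latter paper assumes a partite variant of the conjecture, which is not needed here.

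**Details.** Let $w$ be even, and put $L=\ln w$, $\kappa=\lfloor w^{0.499}\rfloor$ and $\Delta=w^{1/6}$. Consider a graph on $2w$ vertices with a possible planted clique of size $2\kappa$. The adjacency matrix between its two halves consists of independent fair bits, except for an all-ones submatrix $S\times T$. Without a clique, $S=T=\emptyset$. With a clique,
$$0\le\kappa^2-|S||T|=(|S|-\kappa)^2\le\kappa L$$
with probability $1-o(1)$.

Below, drawing from a signed measure means drawing from its normalized positive part. Real arithmetic is carried out to polynomially many bits, at a cost of $o(1)$ in total variation.

*Step 1.* Replace each one by a draw from $\mathcal N(1/L,1)$, and each zero by a draw from $2\mathcal N(0,1)-\mathcal N(1/L,1)$. The negative part of the latter has mass $e^{-\Omega(L^2)}$. Up to distance $o(1)$, we obtain a matrix $Y$ with mean $L^{-1}\mathbf 1_S\mathbf 1_T^\top$ and independent standard Gaussian noise.

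*Step 2.* Draw a $w\times w$ matrix $A$ of independent $\mathrm{Ber}(\Delta/w)$ entries, and let $\bar A=\mathbb EA$. The matrix Bernstein inequality [Tro12] gives $\|A-\bar A\|_{\rm op}=O(\sqrt{\Delta L})$ with probability $1-o(1)$. Consider the linear map
$$\mathcal L(Y)=\frac{AYA^\top-\bar AY\bar A^\top}{L\Delta^{3/2}}.$$
With respect to the Frobenius norm, its operator norm is then at most
$$\frac{(\|A\|_{\rm op}+\|\bar A\|_{\rm op})\|A-\bar A\|_{\rm op}}{L\Delta^{3/2}}\le1.$$
Let $\alpha=L^{-2}\Delta^{-3/2}$ and $y_0=\alpha(\kappa\Delta/w)^2$. Add to $\mathcal L(Y)$ an independent centered Gaussian with covariance $I-\mathcal L\mathcal L^*$, and add $y_0$ to every entry. The noise is again independent and standard.

Without a clique, every mean equals $y_0$. With a clique, the mean matrix is $\alpha(A\mathbf 1_S)(A\mathbf 1_T)^\top$ plus an error of Frobenius norm at most $\alpha\kappa L\Delta^2/w=o(1)$. Dropping this error costs $o(1)$ in total variation. With probability $1-o(1)$, each of $A\mathbf 1_S$ and $A\mathbf 1_T$ has at most $3\kappa\Delta=o(t)$ nonzero entries, all at most $L$. Thus in both cases the means lie in $[0,\alpha L^2]$.

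*Step 3.* Let $\psi(y)=\mathbb E\,\mathrm{sign}(\mathcal N(y,1))$, which is increasing and is $\Theta(y)$ on $[0,1]$. Set
$$\psi_*=\psi(\alpha L^2)=\Theta(w^{-1/4}),\qquad\beta=\sqrt{\psi_*/L^3},\qquad P_z=\tfrac12\big(\mathrm{Poi}(1+z)+\mathrm{Poi}(1-z)\big).$$
Replace an entry of sign $\pm$ by a draw from $P_0\pm(P_\beta-P_0)/\psi_*$. For $j\le L$, Taylor expansion gives $P_\beta(j)/P_0(j)=1+O(\beta^2L^2)=1+o(\psi_*)$. So the negative part is supported on $j>L$ and has mass $w^{-\omega(1)}$. Up to this error, an entry of mean $y$ becomes a count with law
$$(1-\gamma)P_0+\gamma P_\beta,\qquad\gamma=\psi(y)/\psi_*\in[0,1].$$

*With a clique,* the output is thus within $o(1)$ of a mixture of Poisson tables whose intensities lie in $\{1,1\pm\beta\}$ and equal $1$ outside a submatrix with $o(t)$ rows and columns. After normalization, these intensities belong to $\mathcal G_t$.

*Without a clique,* all entries have the same $\gamma=\Theta((\kappa\Delta/(wL))^2)\le w^{-2/3}$. Let $a'=\beta\sqrt\gamma$. By (6), the Taylor coefficients $E_j$ of $\mathrm{Poi}(1+z)$ are orthogonal for the weight $1/P_0$, with squared norms $1/j!$. Moreover,
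$$(1-\gamma)P_0+\gamma P_\beta-P_{a'}=\sum_{j\ge4\text{ even}}(\gamma-\gamma^{j/2})\beta^jE_j.$$
Since $P_{a'}\ge P_0/4$, the $\chi^2$ divergence of one count from $P_{a'}$ is $O(\gamma^2\beta^8)=O(w^{-7/3})$. The table of $w^2$ counts is therefore within $o(1)$ of a Poisson table with independent uniform intensities $1\pm a'$.

We have $a'=\tilde\Theta(w^{-11/24-0.001})$, which exceeds $4800\varepsilon$ for large $w$. These intensities are then rough with probability $1-o(1)$, taking $m=N=n$. By Section 4.3, their normalization is $\varepsilon$-far from $\mathcal G_t$.

In both cases the table supplies $n/100$ samples with probability $1-o(1)$. A polynomial-time tester using that many samples would detect the clique with advantage $1/3-o(1)$, contradicting the conjecture. □
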